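\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\nnz}{nnz}

\title{Greedy Optimal Transport with Small Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal transport (OT) asks for the cheapest coupling of two distributions on $n$ points. For a cost matrix $C=AA^\top$ with $A$ of treewidth $\tau$, the main theorem of Song and Zhou (2023) finds a coupling within additive error $\epsilon$ in $O(\epsilon^{-2}n\tau\|C\|_\infty^2\ln n)$ time. We give a short, elementary proof. Rows take turns buying mass from the cheapest column, and the price of a column rises linearly with the amount it has sold. The output is exactly feasible, and its cost is bounded by counting the total payment in two ways. The proof needs no entropy, no convergence analysis and no repair of the marginals. A small variation also removes the factor $\ln n$.
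\end{abstract}

\section{Introduction}

In the optimal transport problem, one distribution must be moved onto another at the least total cost. The optimal value is a standard way to compare distributions in statistics and machine learning, where an additive approximation is often enough.

The usual route to such an approximation is entropic regularization followed by Sinkhorn's algorithm \cite{c13}. For bounded costs, this was shown to take $\wt{O}(\epsilon^{-3}n^2)$ time in \cite{awr17} and $\wt{O}(\epsilon^{-2}n^2)$ time in \cite{dgk18}. Song and Zhou \cite{sz23} observed that small treewidth makes the cost matrix sparse, and used this to replace $n^2$ by $n\tau$.

Their proof has many parts. It perturbs the marginals, bounds the dual iterates and the dual optimum, derives a quadratic recurrence from Pinsker's inequality, and combines two convergence rates. It then repairs the marginals and bounds the errors caused by the repair and by the entropy. This suggests a question.
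\begin{center}
{\it Can the same running time be reached by placing mass greedily and never moving it again?}
\end{center}
We show that it can. Table~\ref{tab:history} compares the bounds.

\begin{table}[!ht]
\centering
\begin{tabular}{|l|l|l|l|}\hline
{\bf References} & {\bf Method} & {\bf Final repair step} & {\bf Time} \\ \hline
\cite{dgk18,lyw23} & Sinkhorn & yes & $\epsilon^{-2}n^2\ln n$ \\ \hline
\cite{lrz22} & Push-relabel & yes & $\epsilon^{-2}n^2$ \\ \hline
\cite{sz23} & Sinkhorn & yes & $\epsilon^{-2}n\tau\ln n$ \\ \hline
Theorem~\ref{thm:main} & Greedy with a heap & no & $\epsilon^{-2}n\tau\ln n$ \\ \hline
Theorem~\ref{thm:nolog} & Greedy with buckets & no & $\epsilon^{-2}n\tau$ \\ \hline
\end{tabular}
\caption{Time to reach additive error $\epsilon$ when $\|C\|_\infty=1$. The first two rows allow dense costs.}
\label{tab:history}
\end{table}

\subsection{Our Result}

We give a new proof of the following theorem, with the conventions of Section~\ref{sec:pre}.

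\begin{theorem}[Theorem 1.1 of \cite{sz23}]\label{thm:main}
Let $C=AA^\top\in\R^{n\times n}$, where $A$ has treewidth $\tau$, and let $r,c$ be probability vectors. A transport plan from $r$ to $c$ whose cost is within $\epsilon$ of the minimum can be computed in time
\begin{align*}
O(\epsilon^{-2}n\tau\|C\|_\infty^2\ln n).
\end{align*}
\end{theorem}

Our algorithm is deterministic and allows costs of either sign. It returns the plan explicitly, as a list of $O(\epsilon^{-2}n\|C\|_\infty^2)$ entries.

\subsection{Related Work}

\paragraph{OT Problems}
The analysis in \cite{sz23} follows \cite{dgk18} and uses the rounding procedure of \cite{awr17}. Luo, Yang and Wei \cite{lyw23} showed that the marginals need not be perturbed, but the other steps listed above remain in their proof. Peyr\'e \cite{p26} recovers the dense bound from a general theory of Bregman projections. Schmitzer \cite{s16} gives an auction-style iteration bound for a monotone variant of Sinkhorn's algorithm. That variant solves the regularized problem approximately, so a repair step and an entropy estimate are still needed.

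The closest combinatorial result is the push-relabel algorithm of Lahn, Raghvendra and Zhang \cite{lrz22}; see also \cite{lmr19}. It rounds costs and masses, passes to a matching problem on copies of the vertices, maintains approximate dual feasibility while rematching, and finally places the leftover mass. For dense costs, $\wt{O}(\epsilon^{-1}n^2)$ time is possible with heavier tools, such as packing LP solvers or extragradient methods \cite{bjks18,q19,jst19}.

\paragraph{Greedy Pricing}
The ingredients of our algorithm have well-known sources. Serving every demand once per round, and charging each step to a finished demand or a used-up capacity, is the scheme of Garg and K\"onemann for concurrent flow \cite{gk07}. Penalizing a resource by the fraction already used is the idea behind online $b$-matching and AdWords \cite{kp00,msvv07}. Additive price increments come from the auction algorithm \cite{b88}. Dual descent for online allocation \cite{blm20} balances a step-size error against the loss from resources that run out early, as we do. Our contribution is to notice that, for OT, linear prices give an exactly feasible plan whose cost can be bounded by a direct count. We have not found this argument in the literature.

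\paragraph{Treewidth Problems}
See \cite{b94} for background on treewidth and \cite{dly21} for its use in linear programming. From \cite{sz23} we take the observation that $\nnz(C)=O(n\tau)$, which we reprove in Claim~\ref{cla:nnz}. We use treewidth nowhere else.

\subsection{Technique Overview}

\paragraph{Analysis}
We transport $T$ copies of the mass, one per round, and divide by $T$. Column $j$ sells its capacity in $T$ lots of size $c_j$, with surcharges $0,\gamma,\ldots,(T-1)\gamma$ per unit. During round $t$ the average surcharge, weighted by $c$, is at most $\gamma t$. Following an optimal plan in that round would therefore cost at most $\mathrm{OPT}+\gamma t$, and greedy buyers pay no more. Sold-out columns can spoil this comparison, but only in the last few rounds. Since every lot is sold in the end, the surcharges add up to exactly $\gamma\sum_{t=1}^T(t-1)$. After subtracting them, an error of about $\gamma$ per round is left.

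\paragraph{Running time}
The prices seen by row $i$ differ from the surcharges only where $C_{i,j}\neq0$. One heap can therefore serve all rows, with $O(\nnz(C)+n)$ operations per round on average.

\paragraph{Roadmap.}
Section~\ref{sec:pre} fixes the definitions. Section~\ref{sec:greedy} presents the algorithm and proves it correct for every cost matrix. Section~\ref{sec:time} bounds its running time and completes the proof of Theorem~\ref{thm:main}. Section~\ref{sec:nolog} is a supplement that removes the logarithm.

\section{Preliminary}\label{sec:pre}

Let $[n]:=\{1,\ldots,n\}$ with $n\geq2$. We write $\mathbf{1}_n$ for the all-ones vector and $\triangle_n$ for the set of probability vectors in $\R^n$. For matrices, $\langle C,X\rangle:=\sum_{i,j}C_{i,j}X_{i,j}$ and $\|C\|_\infty:=\max_{i,j}|C_{i,j}|$, and $\nnz(C)$ counts nonzero entries. As in \cite{sz23}, the matrix $C$ is part of the input and arithmetic has unit cost. Each row of $C$ is stored as a list of its nonzero entries.

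\subsection{Problem Formulation}

\begin{definition}[$\epsilon$-approximation]
For $r,c\in\triangle_n$, the set of transport plans is
\begin{align*}
\mathcal{U}_{r,c}:=\{X\in\R_+^{n\times n}: X\mathbf{1}_n=r,\ X^\top\mathbf{1}_n=c\}.
\end{align*}
A plan $\wh X\in\mathcal{U}_{r,c}$ is an $\epsilon$-approximation if $\langle C,\wh X\rangle\leq\langle C,Z\rangle+\epsilon$ for all $Z\in\mathcal{U}_{r,c}$.
\end{definition}

If $\epsilon\geq2\|C\|_\infty$, then the plan $rc^\top$ qualifies and there is nothing to compute. We therefore assume $0<\epsilon<2\|C\|_\infty$.

\subsection{Treewidth preliminaries}

We use the standard description of treewidth by vertex orderings.

\begin{definition}[Treewidth]\label{def:tw}
Let $\tau\geq1$. A graph has treewidth at most $\tau$ if it is a subgraph of a graph built one vertex at a time, each new vertex being joined to a clique of at most $\tau$ earlier vertices. The treewidth of $A\in\R^{n\times d}$ is that of the graph on $[n]$ in which two rows are adjacent when some column is nonzero in both.
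\end{definition}

\begin{remark}
This is the convention of \cite{dly21}. As printed, Definition 2.9 of \cite{sz23} exchanges rows and columns. However, the consequences drawn there, that $A$ has sparse columns and that $\nnz(AA^\top)=O(n\tau)$, require the graph on rows. For example, $A=\mathbf{1}_n$ has a one-vertex column graph and satisfies neither. We read the hypothesis in the way that paper uses it. Our proof applies under any convention that gives $\nnz(C)=O(n\tau)$.
\end{remark}

\begin{claim}\label{cla:nnz}
If $A$ has treewidth at most $\tau$ and $C=AA^\top$, then $\nnz(C)\leq n+2n\tau$.
\end{claim}
\begin{proof}
Each new vertex brings at most $\tau$ edges, so the graph of $A$ has at most $n\tau$ edges. If $i\neq j$ and $C_{i,j}=\sum_\ell A_{i,\ell}A_{j,\ell}\neq0$, then $\{i,j\}$ is one of them.
\end{proof}

\section{Greedy Algorithm Analysis}\label{sec:greedy}

\begin{algorithm}[!ht]
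\caption{Approximate OT by greedy purchases}\label{alg:greedy}
\begin{algorithmic}[1]
\Procedure{GreedyOT}{$C,r,c,\epsilon$} \Comment{Theorem~\ref{thm:cost}}
\State $\gamma\gets\epsilon/2$, \quad $L\gets\lceil2\|C\|_\infty/\gamma\rceil$, \quad $T\gets L^2$
\State $\wh X\gets0$, \quad $k\gets\mathbf{0}_n$, \quad $q\gets c$
\For{$t=1,\ldots,T$} \Comment{Round $t$}
  \For{$i=1,\ldots,n$} \Comment{A turn of row $i$}
    \State $p\gets r_i$
    \While{$p>0$} \Comment{A purchase}
      \State choose $j$ minimizing $C_{i,j}+\gamma k_j$ subject to $k_j<T$ \label{line:min}
      \State $\delta\gets\min\{p,q_j\}$
      \State $\wh X_{i,j}\gets\wh X_{i,j}+\delta/T$, \quad $p\gets p-\delta$, \quad $q_j\gets q_j-\delta$
      \State {\bf if} $q_j=0$ {\bf then} $k_j\gets k_j+1$, \quad $q_j\gets c_j$
    \EndWhile
  \EndFor
\EndFor
\State \Return $\wh X$
\EndProcedure
\end{algorithmic}
\end{algorithm}

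Section~\ref{sec:def} names the quantities in Algorithm~\ref{alg:greedy}. Section~\ref{sec:feas} shows that the output is a transport plan. Section~\ref{sec:price} bounds the price of one purchase, and Section~\ref{sec:cost} adds up these bounds.

\subsection{Definitions}\label{sec:def}

\begin{definition}
Column $j$ sells $T$ \emph{lots} of mass $c_j$, one after another. The counter $k_j$ is the number of finished lots, and $q_j$ is the mass left in the current lot. The column is \emph{open} while $k_j<T$. When row $i$ buys from column $j$, it pays the \emph{price} $C_{i,j}+\gamma k_j$ per unit of mass. We call the term $\gamma k_j$ the \emph{surcharge}. We write $k^{(t)}$ for the vector $k$ at the end of round $t$.
\end{definition}

The only property of $C$ used in this section is that any two of its entries differ by at most $\gamma L$.

\subsection{Feasibility}\label{sec:feas}

\begin{lemma}\label{lem:feas}
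Algorithm~\ref{alg:greedy} has the following properties.
\begin{enumerate}
\item Before each purchase in round $t$, some column $h$ has $k_h<t$. This column is open, so Line~\ref{line:min} is well defined. Moreover, $\langle c,k^{(t)}\rangle\leq t$.
\item There are at most $2nT$ purchases.
\item The whole mass of every lot is sold, and $\wh X\in\mathcal{U}_{r,c}$.
\end{enumerate}
\end{lemma}
\begin{proof}
{\bf Part 1.} The finished lots have total mass $\langle c,k\rangle$, which is at most the mass sold so far. Each round sells mass $\sum_ir_i=1$. Hence $\langle c,k\rangle<t$ before a purchase in round $t$, and $\langle c,k^{(t)}\rangle\leq t$. Since $\langle c,k\rangle$ is a weighted average of the counters, the strict inequality gives a column with $k_h<t$.

{\bf Part 2.} Each purchase ends one of the $nT$ turns or finishes one of the $nT$ lots.

{\bf Part 3.} Row $i$ buys exactly $Tr_i$, so the mass sold is $T$. Column $j$ sells at most $Tc_j$. These upper bounds also sum to $T$, so all of them are attained.
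\end{proof}

\subsection{Upper bounding the price}\label{sec:price}

\begin{lemma}\label{lem:price}
Let $s_t:=\max\{0,\,t+L-T\}$. If row $i$ makes a purchase at price $\pi$ in round $t$, then
\begin{align*}
\pi\leq C_{i,j}+\gamma k^{(t)}_j+\gamma s_t\qquad\text{for every } j\in[n].
\end{align*}
\end{lemma}
\begin{proof}
Let $k$ be the vector of counters just before the purchase. If $j$ is open, then the greedy choice gives $\pi\leq C_{i,j}+\gamma k_j$, and $k_j\leq k_j^{(t)}$. Otherwise $k^{(t)}_j=T$, and we compare with the open column $h$ of Lemma~\ref{lem:feas}:
\begin{align*}
\pi\leq C_{i,h}+\gamma k_h\leq C_{i,j}+\gamma L+\gamma t\leq C_{i,j}+\gamma T+\gamma s_t.
\end{align*}
Here the first step is the greedy choice, the second uses $C_{i,h}-C_{i,j}\leq\gamma L$ and $k_h<t$, and the last uses the definition of $s_t$.
\end{proof}

\subsection{Approximation bound}\label{sec:cost}

\begin{theorem}\label{thm:cost}
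For every $C\in\R^{n\times n}$ and $r,c\in\triangle_n$, Algorithm~\ref{alg:greedy} returns an $\epsilon$-approximation.
\end{theorem}
\begin{proof}
Fix $Z\in\mathcal{U}_{r,c}$, and let $P_t$ be the total payment in round $t$. Then
\begin{align}
P_t &\leq \sum_i r_i\min_{j\in[n]}\big(C_{i,j}+\gamma k_j^{(t)}\big)+\gamma s_t\notag\\
&\leq\sum_{i,j}Z_{i,j}\big(C_{i,j}+\gamma k_j^{(t)}\big)+\gamma s_t\notag\\
&\leq\langle C,Z\rangle+\gamma t+\gamma s_t,\label{eq:upper}
\end{align}
where the first step is Lemma~\ref{lem:price}, the second uses $Z\geq0$ and $Z\mathbf{1}_n=r$, and the last uses $Z^\top\mathbf{1}_n=c$ and $\langle c,k^{(t)}\rangle\leq t$.

Now count the same payments from the side of the columns. For each $t\in[T]$, the $t$-th lots of all columns have total mass $1$ and surcharge $\gamma(t-1)$. All of this mass is sold, so
\begin{align}\label{eq:exact}
\sum_{t=1}^TP_t=T\langle C,\wh X\rangle+\gamma\sum_{t=1}^T(t-1).
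\end{align}
Summing Eq.~\eqref{eq:upper} over $t$ and comparing with Eq.~\eqref{eq:exact} gives
\begin{align*}
\langle C,\wh X\rangle-\langle C,Z\rangle\leq\gamma+\frac{\gamma}{T}\sum_{t=1}^Ts_t\leq2\gamma=\epsilon,
\end{align*}
where the second step uses $\sum_ts_t=1+2+\cdots+L\leq L^2=T$.
\end{proof}

\section{Running Time with Small Treewidth}\label{sec:time}

We first implement Line~\ref{line:min} for a sparse cost matrix, and then prove the main theorem.

\begin{lemma}[Running time of Algorithm~\ref{alg:greedy}]\label{lem:time}
The algorithm runs in $O(T(\nnz(C)+n)\ln n)$ time.
\end{lemma}
\begin{proof}
Keep the open columns in a binary heap, with a pointer to the position of each. Between turns, column $j$ has key $\gamma k_j$. A turn of row $i$ proceeds as follows.
\begin{itemize}
\item For each open $j$ with $C_{i,j}\neq0$, add $C_{i,j}$ to its key. All keys are now the prices for row $i$.
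\item For each purchase, read $j$ from the top of the heap and append $(i,j,\delta/T)$ to the output list. If the lot is finished, raise the key by $\gamma$, or delete $j$ if it is no longer open.
\item For each $j$ that is still open and has $C_{i,j}\neq0$, subtract $C_{i,j}$ from its key.
\end{itemize}
The first and third items take $O(\nnz(C))$ heap operations per round. The second takes $O(nT)$ in total, by Lemma~\ref{lem:feas}. Each heap operation costs $O(\ln n)$. At the end, a radix sort merges list entries with the same position $(i,j)$ in $O(nT)$ time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The output is an $\epsilon$-approximation by Theorem~\ref{thm:cost}. We have $T=\lceil4\|C\|_\infty/\epsilon\rceil^2=O(\epsilon^{-2}\|C\|_\infty^2)$, and $\nnz(C)+n=O(n\tau)$ by Claim~\ref{cla:nnz}. Lemma~\ref{lem:time} now gives the stated time.
\end{proof}

\begin{remark}[Output format]
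Theorem 4.5 of \cite{sz23} spends a further $O(n\tau^2)$ time to present the plan through a Cholesky factorization of the matrix with entries $e^{-C_{i,j}/\lambda}-1$, where $\lambda>0$ is the regularization parameter. Remark 4.6 there drops this format and its cost, which gives Theorem~\ref{thm:main}. We obtain the feasibility, accuracy and time guarantees of both versions, with an explicit plan in place of that format. In fact the real Cholesky factor does not exist when $A\neq0$, because the matrix then has a negative diagonal entry. We make no claim about the Sinkhorn iterates themselves.
\end{remark}

\section{Removing the Logarithm}\label{sec:nolog}

The number of rounds does not depend on $n$, so the factor $\ln n$ comes only from the heap. Buckets in the style of Dial \cite{d69} avoid it.

\begin{theorem}\label{thm:nolog}
For every cost matrix $C$, an $\epsilon$-approximation can be computed in $O(\epsilon^{-2}(\nnz(C)+n)\|C\|_\infty^2)$ time. In the setting of Theorem~\ref{thm:main}, this is $O(\epsilon^{-2}n\tau\|C\|_\infty^2)$.
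\end{theorem}
\begin{proof}
Set $\gamma:=\epsilon/3$, $L:=\lceil2\|C\|_\infty/\gamma\rceil$ and $T:=L^2$. Run the loops of Algorithm~\ref{alg:greedy} on the costs $\wt C_{i,j}:=\gamma\lfloor C_{i,j}/\gamma\rfloor$. Zero entries stay zero. Since $L$ is an integer, any two entries of $\wt C$ still differ by at most $\gamma L$, so Section~\ref{sec:greedy} gives error at most $2\gamma$ for $\wt C$. Every plan $X$ has $0\leq\langle C-\wt C,X\rangle\leq\gamma$, so the error for $C$ is at most $3\gamma=\epsilon$.

In units of $\gamma$, all keys in Lemma~\ref{lem:time} are now integers in $[-L,T+L]$. Replace the heap by an array of doubly linked lists indexed by key. Changing a key or deleting a column takes $O(1)$ time.

To find minima, give each row its own pointer into the array, starting at $-L$ and never reset. Before each purchase, the row advances its pointer until it is at a nonempty list. This finds a minimum because the lowest price available to a fixed row never decreases: counters only grow, and columns never reopen. The pointers move at most $n(T+2L)=O(nT)$ times in all, so the total time is $O(T(\nnz(C)+n))$.
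\end{proof}

\end{document}
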